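# The Regret of Gradient Based Adaptive Control Has a Random Exponent

Claude

*Autonomous unpublished manuscript*

Abstract— **We determine the almost sure growth rate of the regret of the stochastic gradient controller of Goodwin, Ramadge and Caines. The result covers multivariable minimum phase plants in colored noise and every fixed preconditioner. The regret is $T^{\alpha+o(1)}$, where the exponent $\alpha$ is a random variable, given explicitly by the limit of the parameter estimates. The same controller on the same plant can have logarithmic regret on one run and polynomial regret on another. No fixed preconditioner attains the Cramér-Rao constant with positive probability, and for unbounded noise none has expected regret $O(T^b)$ for any $b<1$. The lower bounds are proved by resampling a single noise variable.**

## I. Introduction

This paper asks whether a gradient based adaptive controller can be tuned to meet the information lower bound on regret. For the cheap control problem with $m$ states, an invertible input matrix and noise covariance $\Sigma$, that bound is $m\operatorname{tr}\Sigma\times\ln T$. Ziemann and Sandberg [1] derive it from the Cramér-Rao inequality, and suggest that the matrices in their bound could guide the preconditioning of gradient based controllers.

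The standard controller of this kind is due to Goodwin, Ramadge and Caines [2], see also [3]. It has been known since 1981 that its regret $R_T$ is $o(T)$ almost surely. For scalar outputs, Becker, Kumar and Wei [4] showed that its estimates converge to a *random multiple* $k$ of the true parameter. All nonzero multiples define the same feedback, so $k$ has no effect on the average cost. To our knowledge, the order of the regret has not been determined.

We show that the random multiple decides this order. For the scalar plant $y_{t+1}=ay_t+bu_t+w_{t+1}$, with noise variance $\sigma^2$ and the usual step size, Theorem 4.2 gives almost surely

$$R_T\sim\frac{\sigma^2}{k(2-k)}\ln T\quad\text{if }k<2,\qquad R_T\sim c\,T^{1-2/k}\quad\text{if }k>2,$$

with a random $c\in(0,\infty)$. Here $k$ is positive and has no atoms, and its support is unbounded if that of the noise is. The theorem gives the corresponding law for multivariable plants in colored noise. Corollary 4.3 then shows that no fixed preconditioner makes the controller efficient.

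The cause is that every update is orthogonal to the current estimate. The norm of the estimate can therefore only grow, and a larger norm means a smaller effective step size. One large early disturbance slows down learning permanently.

### A. Related Work

The logarithmic benchmark is attained by least squares schemes, see [5], [6] and [7]. Liu [8] recently proved that the unmodified scalar least squares regulator is stable and consistent even when the input gain is unknown. The boundary between logarithmic and $\sqrt T$ regret for general quadratic costs is studied in [9], [10] and [11]. Our plants lie on the logarithmic side, so the polynomial regret found here is due to the algorithm.

Lemma 3.1 below is a multivariable form of the results of [2] and [4], and uses their Lyapunov function and orthogonality argument. Convergence rates for gradient estimators are studied in [12] and [13]. We know of no earlier lower bound identifying the regret exponent, and of no result excluding atoms of the random multiple.

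For stochastic approximation with a deterministic limit, the transition at effective gain $1/2$ goes back to Chung [14]. The factor $1/(k(2-k))$ appears in [15], and the corresponding quadratic strong law in [16]. Lemma 3.3 is an averaged form of the classical dichotomy estimate [17].

Two further difficulties arise here. The gain is produced by the trajectory itself. Moreover, a lower bound must show that the slowest *stable* mode is almost surely present, although nonlinear terms from faster modes can be much larger than the noise. Results on avoiding unstable equilibria, such as [18], do not give this directly. We resolve both difficulties by comparing two runs that differ in one noise variable.

## II. Problem Formulation

Consider the plant

$$y_{t+1}=\sum_{i=1}^pA_iy_{t+1-i}+\sum_{i=1}^qB_iu_{t+1-i}+w_{t+1}+\sum_{i=1}^pC_iw_{t+1-i},\qquad t\ge0,\tag{1}$$

with $y_t,u_t,w_t\in\mathbb R^m$, $p,q\geq 1$, unknown coefficients, and deterministic initial values of $y$ and $u$. Let $z$ denote the backward shift, $B(z)=\sum_iB_iz^{i-1}$ and $C(z)=I+\sum_iC_iz^i$.

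**A1.** The $(w_t)_{t\in\mathbb Z}$ are independent and identically distributed, with a density, mean zero, covariance $\Sigma\succ0$ and finite moments of all orders.

**A2.** $\det B(z)\ne0$ for $|z|\le1$, and $C(z)+C(z)^*\succeq2\delta I$ for $|z|=1$ and some $\delta>0$. For white noise, $C=I$, we take $\delta=1$.

Put $d=m(p+q)$ and

$$\varphi_t=(y_t,\dots,y_{t-p+1},u_t,\dots,u_{t-q+1})\in\mathbb R^d,$$
$$\Theta=[A_1+C_1,\dots,A_p+C_p,B_1,\dots,B_q].$$

The control error $e_t=y_{t+1}-w_{t+1}$ is measurable with respect to $\mathcal F_t=\sigma(w_s:s\le t)$, and (1) is equivalent to

$$C(z)e_t=\Theta\varphi_t=:v_t,\qquad t\ge0.\tag{2}$$

The optimal law is thus $\Theta\varphi_t=0$. Let $\varphi_t^\circ$ be the stationary regressor under this law, for which $y_t=w_t$, and let $\Gamma=\mathbf E\varphi_t^\circ\varphi_t^{\circ\top}$.

**A3.** $\operatorname{rank}\Gamma=d-m$.

For $m=1$, A3 is the condition of [4] that no minimum variance controller of reduced order exists.

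Given a gain $\mu>0$ and a preconditioner $M\succ0$, the gradient controller is

$$\hat\Theta_t\varphi_t=0,\qquad\hat\Theta_{t+1}=\hat\Theta_t+\gamma_ty_{t+1}\varphi_t^\top M,\qquad\gamma_t=\frac\mu{r_t},\qquad r_t=r_{t-1}+\varphi_t^\top M\varphi_t.\tag{3}$$

The first equation defines $u_t$. The values $r_{-1}>0$ and $\hat\Theta_0$ are deterministic, and the block of $\hat\Theta_0$ multiplying $u_0$ is invertible. This block stays invertible almost surely, since its next determinant is an affine function of $y_{t+1}$ that is nonzero at the origin.

### A. Background and Notation

Replacing $\varphi,\varphi^\circ,\Theta,\hat\Theta$ by $M^{1/2}\varphi,M^{1/2}\varphi^\circ,\Theta M^{-1/2},\hat\Theta M^{-1/2}$ reduces (3) to the case $M=I$. *We use these coordinates from now on*, so that $\Gamma$ depends on $M$. Set $g=\mu/\operatorname{tr}\Gamma$.

We write $|\cdot|$ for the Frobenius norm. Constants implied by $\lesssim$ and $O(\cdot)$ may be random but do not depend on time. The symbol $\tilde O(t^b)$ means $O(t^{b+\epsilon})$ for every $\epsilon>0$.

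Set $v_t=0$ for $t<0$. By A2, both $B^{-1}$ and $C^{-1}$ are stable. Solving (2) for $e$ and then for $u$ gives, for a stable rational filter $D$,

$$e_t=C(z)^{-1}v_t+O(\rho^{10t}),\qquad\varphi_t=\varphi_t^\circ+D(z)v_t+O(\rho^{10t}).\tag{4}$$

The remainders are $\mathcal F_0$-measurable. Here $\rho\in(0,1)$ is chosen so that the $j$th coefficients of $C^{-1}$, $D$ and the filter $w\mapsto\varphi^\circ$ are also $O(\rho^{10j})$. Define the stationary envelope

$$W_t=1+\sum_{j\ge0}\rho^j|w_{t+1-j}|.$$

Then $|\varphi_t^\circ|\lesssim W_t$. Almost surely $W_t=\tilde O(1)$ and $\sum_{s=0}^tW_s^i=O(t)$ for every $i$.

If $b_{t-j}\lesssim\rho^{-9j}b_t$, our filters map sequences that are $O(b_t)$ to sequences that are $O(b_t)$. Each of the weights $W_t$, $t^a$ and $\rho^t$ satisfies $b_{t-j}\lesssim\rho^{-j}b_t$, so this applies to all their products used below.

Let $\Pi$ be the orthogonal projection onto $\ker\Theta$, which is the range of $\Gamma$. We decompose

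$$\hat\Theta_t=K_t\Theta+\Xi_t,\qquad\Xi_t=\hat\Theta_t\Pi\in\mathcal X:=\{X\in\mathbb R^{m\times d}:X\Theta^\top=0\}.$$

An $m\times m$ matrix acts on the Euclidean space $\mathcal X$ by left multiplication. Define linear maps $\Phi_t,\Psi_t:\mathcal X\to\mathbb R^m$ by

$$\Phi_tX=X\varphi_t^\circ,\qquad\Psi_tX=C(z)^{-1}[X\varphi_t^\circ],$$

and operators on $\mathcal X$ by

$$\mathcal H=\mathbf E\Phi_t^*\Psi_t,\qquad\mathcal V=\mathbf E\Phi_t^*\Sigma\Phi_t,\qquad\mathcal Q=\mathbf E\Psi_t^*\Psi_t,\qquad\mathcal I=\mathbf E\Psi_t^*\Sigma^{-1}\Psi_t.$$

By A3, the last three are positive definite. By A2, $\mathcal H+\mathcal H^*\succeq2\delta\mathcal Q$.

### B. Regret and Efficiency

The regret is

$$R_T=\sum_{t=0}^{T-1}|e_t|^2,\qquad\text{so that}\qquad\mathbf ER_T=\sum_{t=1}^T\mathbf E|y_t|^2-T\operatorname{tr}\Sigma.$$

For Gaussian noise, $\mathcal I$ is the Fisher information per sample about the optimal feedback, and $\mathcal Q$ is the curvature of the cost. We call $\mathcal C_*=\operatorname{tr}(\mathcal Q\mathcal I^{-1})$ the Cramér-Rao constant. It does not depend on $M$, and it equals $(d-m)\operatorname{tr}\Sigma$ if $m=1$ or $C=I$.

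*Problem 1:* Find the growth rate of $R_T$ under (3), and decide whether some choice of $\mu$ and $M$ gives $R_T\sim\mathcal C_*\ln T$.

*Example 2.1:* Take $p=q=1$, $C=I$ and $B_1$ invertible. This is the linear quadratic regulator with $Q=I$ and $R=0$. Assumptions A2 and A3 hold automatically, and $\mathcal C_*=m\operatorname{tr}\Sigma$ is the constant of [1, Example 4.3].

## III. Regret Analysis by Linearization and Resampling

Since $\hat\Theta_t\varphi_t=0$, the update satisfies

$$\hat\Theta_{t+1}\hat\Theta_{t+1}^\top=\hat\Theta_t\hat\Theta_t^\top+\gamma_t^2|\varphi_t|^2y_{t+1}y_{t+1}^\top.\tag{5}$$

To cover every gain $\mu$, we work on the event $\mathcal S=\{R_T=o(T)\}$.

### A. Linearization

*Lemma 3.1 (Convergence):* If $\mu<2\delta$, then $\mathbf P(\mathcal S)=1$. For every $\mu$, almost surely on $\mathcal S$, we have $t\gamma_t\to g$, $\Xi_t\to0$ and $K_t\to K$ for an invertible random matrix $K$.

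*Proof:* Extend $e_j$ by zero for $j<-p$. By A2 and Parseval's identity,

$$s_t=2\sum_{j=-p}^t\big(e_j^\top C(z)e_j-\delta|e_j|^2\big)\ge0.$$

Put $L_t=|\hat\Theta_t-\Theta|^2+\gamma_{t-1}s_{t-1}$. Since $(\hat\Theta_t-\Theta)\varphi_t=-v_t$ and $\gamma_t$ is nonincreasing,

$$\mathbf E[L_{t+1}|\mathcal F_t]\le L_t-\gamma_t(2\delta-\gamma_t|\varphi_t|^2)|e_t|^2+\gamma_t^2|\varphi_t|^2\operatorname{tr}\Sigma.\tag{6}$$

Also $\sum_t\gamma_t^2|\varphi_t|^2\le\mu^2/r_{-1}$.

The Robbins-Siegmund theorem [19] states that if nonnegative adapted sequences satisfy $\mathbf E[L_{t+1}|\mathcal F_t]\le L_t+a_t-b_t$, then $L_t$ converges and $\sum b_t<\infty$ almost surely on $\{\sum a_t<\infty\}$. Hence $\hat\Theta_t$ is bounded and $\sum\gamma_t|e_t|^2<\infty$ on

$$\mathcal S_0=\{\limsup\gamma_t|\varphi_t|^2<2\delta\}.$$

On $\mathcal S_0$ we have $r_t\to\infty$, since otherwise $y$, $e$ and hence $w$ would be square summable. Kronecker's lemma gives $R_{T+1}=o(r_T)$, while (2) and (4) give $r_T\lesssim T+R_{T+1}$. Thus $\mathcal S_0\subset\mathcal S$.

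Conversely, on $\mathcal S$ we have $\sum_{t\le T}|\varphi_t-\varphi_t^\circ|^2=o(T)$, so $r_t/t\to\operatorname{tr}\Gamma$ and $\gamma_t|\varphi_t|^2\to0$. Thus $\mathcal S=\mathcal S_0$ almost surely. The first claim follows since $\gamma_t|\varphi_t|^2\le\mu$.

On $\mathcal S$, the increments $\gamma_t(e_t+w_{t+1})v_t^\top$ of $K_t\Theta\Theta^\top$ form an absolutely convergent series plus a martingale with summable conditional variances. So $K_t$ converges. By (5), $|\hat\Theta_t|$ converges, and therefore so does $|\Xi_t|$.

Next, $\Xi_t\varphi_t^\circ=-\hat\Theta_t(\varphi_t-\varphi_t^\circ)$, so $\sum_{t\le T}|\Xi_t\varphi_t^\circ|^2=o(T)$. On $[T,(1+\eta)T]$, the matrix $\Xi_t$ moves by at most $\sum\gamma_t|y_{t+1}||\varphi_t|=O(\eta)+o(1)$. The ergodic theorem on this interval and A3 give $\lim|\Xi_T|=O(\eta)$ for every $\eta>0$. Hence $\Xi_t\to0$. Finally, (5) gives

$$K\Theta\Theta^\top K^\top\succeq\hat\Theta_t\hat\Theta_t^\top\succeq\hat\Theta_0\hat\Theta_0^\top\succ0.\tag{7}$$

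■

The effective gain of the algorithm and its slowest rate are

$$G=g\mathcal HK^{-1},\qquad\kappa=\min\{\operatorname{Re}\lambda:\lambda\text{ is an eigenvalue of }G\}.$$

By the ergodic theorem, $G$ is the Cesàro limit of $G_t=g\Phi_t^*\Psi_tK^{-1}$. Let $\nu_t=\gamma_tw_{t+1}\varphi_t^\top\Pi$.

*Lemma 3.2 (Local Expansion):* Almost surely on $\mathcal S$, we have $|\varphi_t|\lesssim W_t$, $|e_t|+|\varphi_t-\varphi_t^\circ|=o(W_t)$, and

$$e_t=-\Psi_tK^{-1}\Xi_t+o(1)W_t|\Xi_t|+O(W_t^3/t),\tag{8}$$

$$\Xi_{t+1}=\Xi_t-\frac1tG_t\Xi_t+\nu_t+o(1)\frac{W_t^2|\Xi_t|}t+O(W_t^4/t^2).\tag{9}$$

*Proof:* For large $t$, the control law reads

$$v_t=-K_t^{-1}\Xi_t\varphi_t,\tag{10}$$

so $|v_t|=o(|\varphi_t|)$. By (4), $\max_{t\le T}|\varphi_t|/W_t$ is at most a constant plus half of itself. Thus $|\varphi_t|\lesssim W_t$ and $v_t=o(W_t)$, and (4) gives the second claim.

It follows that $|\Xi_{t+1}-\Xi_t|\lesssim W_t^2/t$, and hence $|\Xi_{t-j}-\Xi_t|\lesssim j\rho^{-3j}W_t^2/t$. By (10),

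$$v_t=-K^{-1}\Xi_t\varphi_t^\circ+o(1)W_t|\Xi_t|.$$

Apply $C^{-1}$ and replace each $\Xi_{t-j}$ by $\Xi_t$ to obtain (8). Substituting (8) in $\Xi_{t+1}=\Xi_t+\gamma_te_t\varphi_t^\top\Pi+\nu_t$ gives (9). ■

The next lemma is deterministic. This matters because $K$ depends on the entire future.

*Lemma 3.3 (Dichotomy):* Let matrices $H_t$ have Cesàro limit $H$ and satisfy $\sum_{s\le t}|H_s|=O(t)$. Suppose that $H$ has no eigenvalue on the imaginary axis, and let $P_+,P_-$ be its spectral projections for the right and left half planes. There are $c>0$ and $\epsilon_n\to0$ such that the following holds for all large $n$.

Suppose that $x_{t+1}=x_t-H_tx_t/t+f_t$ for $n\le t<T$, and that $|\sum_{j=s}^{t-1}f_j|\le F$ whenever $n\le s\le t\le\min(2s,T)$. Put $\ell=\max_{n\le t\le T}|x_t|$. Then for $n\le t\le T$,

$$|P_+x_t|\lesssim|x_n|+F+\epsilon_n\ell,\qquad|P_-x_t|\lesssim(t/T)^c|x_T|+F+\epsilon_n\ell.$$

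All constants depend only on the sequence $(H_t)$.

*Proof:* Fix $s\le t\le\min(2s,T)$. On $[s,t]$, the sequence $x_j-\sum_{i=s}^{j-1}f_i$ is bounded by $\ell+F$ and has total variation $O(\ell)$. Summation by parts therefore gives

$$\sum_{j=s}^{t-1}(H_j-H)x_j/j=O(F+\epsilon_n\ell),$$

where we may take $\epsilon_n\ge1/n$. Hence $x_t=x_s-\sum_{j=s}^{t-1}Hx_j/j+O(F+\epsilon_n\ell)$. The sequence $(s/t)^Hx_s$ satisfies the same relation, so Grönwall's inequality yields

$$x_t=(s/t)^Hx_s+O(F+\epsilon_n\ell).$$

Iterate over dyadic intervals, forward from $n$ for $P_+$ and backward from $T$ for $P_-$. The errors sum geometrically, since $|\lambda^{-H}P_+|+|\lambda^HP_-|\lesssim\lambda^{-c}$ for $\lambda\ge1$. ■

Call $a$ *regular* if it is rational, $0<|a|<1/2$, and no eigenvalue of $G$ has real part $a$.

*Corollary 3.4:* Almost surely on $\mathcal S$, for every regular $a$, the sequence $t^a|\Xi_t|$ either is bounded or tends to infinity. It is bounded if $a<\kappa$.

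*Proof:* The martingale $\sum(t+1)^a\nu_t$ converges, since its conditional variances are $O(t^{2a-2}W_t^2)$. By (9), Lemma 3.3 applies to $x_t=t^a\Xi_t$, with $H_t=G_t-a$ and $F=o(1)(1+\ell)$ as $n\to\infty$.

For a fixed large $n$ we obtain $\ell\lesssim1+|x_n|+|x_T|$, uniformly in $T$. Thus $x$ is bounded as soon as it has a bounded subsequence. If $a<\kappa$, then $P_-=0$ and the term $|x_T|$ is absent. ■

### B. Resampling

We must exclude that $\Xi_t$ decays faster than its slowest mode. Let $\tilde w$ be an independent copy of $w$. Form $w'$ by replacing the single variable $w_{n+1}$ with $\tilde w_{n+1}$. Primes refer to the run driven by $w'$, and $\Delta Z=Z-Z'$. The variables $\varphi_t,e_t,r_t,\hat\Theta_t$ of the two runs agree for $t\le n$.

We use two facts as $n\to\infty$. Both follow by approximation with functions of finitely many coordinates.

**R1.** For each event $\mathcal E$ determined by $w$, $\mathbf P(\mathcal E\setminus\mathcal E')\to0$.

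**R2.** Let $Y$ be a fixed random vector, and let $Z_n$ be a fixed function of $(w,\tilde w)$ shifted by $n$. Then $(Y,Z_n)$ converges in law to a pair with independent components.

The direct effect of the resampling on the update is described by

$$\xi_t=\Delta(w_{t+1}\varphi_t^{\circ\top}),\qquad\zeta_n=\sum_{t\ge n}\xi_t.$$

The $\xi_t$ are martingale differences, and $\xi_n$ has covariance $2\mathcal V$. Thus $\zeta_n$ has positive definite covariance on $\mathcal X$, and R2 applies to it.

Fix a rational $a$ with $0<|a|<1/2$. Let $\mathcal E_a\subset\mathcal S$ be the event that $a$ is regular and $t^a\Xi_t$ is bounded. For the rest of this section, estimates hold on $\mathcal E_a\cap\mathcal E_a'$, uniformly in $t\ge n$, outside events of vanishing probability. Implied constants are bounded in probability as $n\to\infty$, and $W_t$ stands for $W_t+W_t'$.

Let $\varepsilon$ be the supremum, over $t\ge n$ and both runs, of

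$$\frac1n+|K_t-K|+|t\gamma_t-g|+|\Xi_t|\max\{1,(t/n)^a\}+\frac{|e_t|+|\varphi_t-\varphi_t^\circ|}{W_t}.$$

The two runs have the same law, so Lemmas 3.1 and 3.2 give $\varepsilon=o_p(1)$. Finally, put $b_t=n^{-1}(n/t)^a$.

*Lemma 3.5 (Sensitivity):* We have

$$|\Delta e_t|+|\Delta\varphi_t-\Delta\varphi_t^\circ|\lesssim W_t(b_t+\varepsilon\rho^{t-n}),\qquad|\Delta r_t|\lesssim tb_t.\tag{11}$$

Moreover, $P_-\zeta_n=o_p(1)$, where $P_-$ is the spectral projection of $G$ for the eigenvalues with real part below $a$.

*Proof:* *Step 1: preliminary bounds.* Let $\bar b_t=\max(b_t,1/n)$ and

$$\ell=\sup_{t\ge n}\frac{|\Delta\Xi_t|}{b_t},\qquad\ell_K=\sup_{t\ge n}\frac{|\Delta K_t|}{\bar b_t},$$
$$\Lambda=1+\ell+\varepsilon\ell_K,\qquad\beta_t=\Lambda b_t+\rho^{t-n}.$$

These are finite on $\mathcal E_a\cap\mathcal E_a'$. By (4), $\Delta e=C^{-1}\Delta v$ and $\Delta\varphi=\Delta\varphi^\circ+D\Delta v$. By (10),

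$$\Delta v_t=-K_t^{-1}\Delta\Xi_t\varphi_t-\Delta(K_t^{-1})\Xi_t'\varphi_t-(K_t')^{-1}\Xi_t'\Delta\varphi_t.\tag{12}$$

Since $|\Xi_t'|\bar b_t\le\varepsilon b_t$, this gives $|\Delta v_t|\lesssim W_t\Lambda b_t+\varepsilon|\Delta\varphi_t|$. Also $|\Delta\varphi_t^\circ|\lesssim W_t\rho^{t-n}$. Taking the maximum of $|\Delta\varphi_t|/(W_t\beta_t)$ over a finite horizon and absorbing the term with $\varepsilon$, we find

$$|\Delta\varphi_t|\lesssim W_t\beta_t,\qquad|\Delta e_t|+|\Delta\varphi_t-\Delta\varphi_t^\circ|\lesssim W_t(\Lambda b_t+\varepsilon\rho^{t-n}).\tag{13}$$

Summing over dyadic intervals, and using $tb_t\ge1$ and $a\ne0$, we have

$$\sum_{s=n}^tW_s^2\beta_s\lesssim\Lambda tb_t,\qquad\sum_{s=n}^tW_s^2\beta_s/s\lesssim\Lambda\bar b_t.$$

The first bound shows that $\Delta r$ has size and total variation $O(\Lambda tb_t)$ on $[n,t]$. Since $\gamma$ and $\gamma'$ are monotone, $\Delta\gamma_t=-\gamma_t\gamma_t'\Delta r_t/\mu$ has size and total variation $O(\Lambda b_s/s)$ on $[s,2s]$. The update (3) now gives

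$$|\Delta\hat\Theta_{t+1}-\Delta\hat\Theta_t|\lesssim W_t^2\beta_t/t.\tag{14}$$

The second bound then yields $\ell_K\lesssim\Lambda$, and hence $\Lambda\lesssim1+\ell$.

*Step 2: a linear equation for the difference.* By (12) and Step 1,

$$\Delta v_t=-K^{-1}\Delta\Xi_t\varphi_t^\circ+O(\varepsilon W_t\beta_t).$$

Apply the filters, and use (14) to replace $\Delta\Xi_{t-j}$ by $\Delta\Xi_t$. With $\Omega_tX=D(z)[X\varphi_t^\circ]$, this gives

$$\Delta e_t=-\Psi_tK^{-1}\Delta\Xi_t+O(\varepsilon W_t^3\beta_t),$$
$$\Delta\varphi_t=\Delta\varphi_t^\circ-\Omega_tK^{-1}\Delta\Xi_t+O(\varepsilon W_t^3\beta_t).$$

Insert these in $\Delta(\gamma y\varphi^\top)=\Delta\gamma\,y\varphi^\top+\gamma'\Delta y\,\varphi^\top+\gamma'y'\Delta\varphi^\top$. We obtain

$$\Delta\Xi_{t+1}=\Delta\Xi_t-\frac1t\tilde G_t\Delta\Xi_t+\frac gt\xi_t+\Delta\gamma_t\,w_{t+1}\varphi_t^{\circ\top}+O(\varepsilon W_t^4\beta_t/t),\tag{15}$$

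where $\tilde G_tX=G_tX+g\,w_{t+1}(\Omega_tK^{-1}X)^\top\Pi$. The sequence $\tilde G_t$ does not depend on $n$. Its Cesàro limit is $G$, because $w_{t+1}$ is centered and independent of $\Omega_t$.

*Step 3: applying the dichotomy.* Put

$$x_t=\Delta\Xi_t/b_t+g\sum_{s\ge t}\xi_s.$$

Then $x_n=g\zeta_n$. Since $|\xi_t|\lesssim W_t^2\rho^{t-n}$, we have $\sup_t|x_t|=\ell+O_p(1)$. By (15),

$$x_{t+1}=x_t-(\tilde G_t-a)x_t/t+f_t,$$

where $f_t$ consists of three kinds of terms.

1. The term $(\Delta\gamma_t/b_{t+1})w_{t+1}\varphi_t^{\circ\top}$. Its coefficient has size and variation $O(\Lambda/s)$ on $[s,2s]$, and $\sum_{j=0}^sw_{j+1}\varphi_j^{\circ\top}=o(s)$. By summation by parts, its partial sums on $[s,2s]$ are $o_p(1)\Lambda$, uniformly in $s\ge n$.

2. The terms $g\xi_t((tb_{t+1})^{-1}-1)$ and $(g/t)(\tilde G_t-a)\sum_{s\ge t}\xi_s$. Since $(tb_{t+1})^{-1}=1+O((t-n+1)/n)$, their norms sum to $O_p(1/n)$.

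3. A remainder $O(\varepsilon W_t^4(\Lambda/t+\rho^{t-n}))$.

Lemma 3.3 therefore applies with $F=o_p(1)(1+\ell)$. As $x$ is bounded, we may let $T\to\infty$. This gives $\ell\lesssim1+o_p(1)\ell$, so $\Lambda=O_p(1)$ and (11) follows from Step 1. The bound on $P_-x_n$ then gives $P_-\zeta_n=o_p(1)$. ■

*Proposition 3.6 (The Slowest Mode Is Present):* Almost surely on $\mathcal S$, we have $\kappa\ge0$, and $t^a|\Xi_t|\to\infty$ for every regular $a>\kappa$.

*Proof:* Let $Y=P_-$ on $\mathcal E_a$ and $Y=0$ elsewhere. By Lemma 3.5 and R1, $Y\zeta_n\to0$ in probability. By R2, $Y\zeta=0$ almost surely for a copy $\zeta$ of $\zeta_n$ independent of $Y$. The covariance of $\zeta$ is positive definite, so $Y=0$ almost surely.

Thus $\mathbf P(\mathcal E_a\cap\{\kappa<a\})=0$ for each $a$, and Corollary 3.4 gives the second claim. If $\kappa<0$, a regular $a\in(\kappa,0)$ would contradict $\Xi_t\to0$. ■

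*Proposition 3.7 (No Atoms):* For every $c\in\mathbb R$, $\mathbf P(\mathcal S\cap\{|K\Theta|^2=c\})=0$.

*Proof:* Take $a=-1/4$, so that $\mathcal E_a=\mathcal S$ almost surely. Write $N=|K\Theta|^2$, $h_t=\gamma_t^2|\varphi_t|^2$ and $\omega_{t+1}=|w_{t+1}|^2-\operatorname{tr}\Sigma$. We have

$$h_t=\mu^2(r_{t-1}^{-1}-r_t^{-1})-h_t|\varphi_t|^2/r_{t-1}.$$

By (5) and telescoping, $N$ is a deterministic constant plus

$$\sum_t\Big(h_t\omega_{t+1}+2h_te_t^\top w_{t+1}+h_t|e_t|^2-\operatorname{tr}\Sigma\,h_t|\varphi_t|^2/r_{t-1}\Big).$$

By (11), resampling changes the last two summands by $O(\varepsilon W_t^4(b_t+\rho^{t-n})/t^2)$. These changes sum to $o_p(n^{-2})$.

For the first two summands, (11) gives

$$\big|\Delta h_t-(g/t)^2\Delta|\varphi_t^\circ|^2\big|+|\Delta(h_te_t)|\lesssim W_t^3(b_t+\varepsilon\rho^{t-n})/t^2.$$

For $t>n$, the two quantities on the left are adapted to the joint filtration and multiply the independent centered variables $\omega_{t+1}$ and $w_{t+1}$. The resulting martingale has total conditional variance $o_p(n^{-4})$. It is therefore $o_p(n^{-2})$, by the stopped maximal inequality $\mathbf P(\sup|Z|>x,\langle Z\rangle\le y)\le y/x^2$.

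At $t=n$, use $h_n=(g/n)^2|\varphi_n^\circ|^2+o_p(n^{-2})$ and $e_n=o_p(1)$. Since $\Delta\varphi_t^\circ$ decays geometrically, replacing $g/t$ by $g/n$ costs $O_p(n^{-3})$. Altogether,

$$n^2\Delta N=g^2\chi_n+o_p(1),\qquad\chi_n=\sum_{t\ge n}\Delta\big(|\varphi_t^\circ|^2\omega_{t+1}\big).$$

The summands of $\chi_n$ are martingale differences. The first has positive variance, because $w$ has a density. Hence the law of $\chi_n$, which does not depend on $n$, is not concentrated at zero.

Let $\mathcal E=\mathcal S\cap\{N=c\}$. On $\mathcal E\cap\mathcal E'$ we have $\Delta N=0$, so R1 gives $1_{\mathcal E}\chi_n\to0$ in probability. By R2, $\mathbf P(\mathcal E)=0$. ■

## IV. Fundamental Limitations

### A. The Regret Law

To identify constants we need rates in the averaging above.

*Lemma 4.1 (Averaging):* Let $U_t$ be a fixed polynomial in the entries of $w_{t+1}$, $\varphi_t^\circ$ and $\Psi_t$. Almost surely, every sequence with $h_t=\tilde O(t^{-1})$ and $h_{t+1}-h_t=\tilde O(t^{-3/2})$ satisfies

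$$\sum_{s\ge t}(U_s-\mathbf EU_s)h_s=\tilde O(t^{-1/8}).\tag{16}$$

Further, on $\mathcal S$, if $\Xi_t=\tilde O(t^{-a})$ with $0<a\le1/2$, then $\varphi_t-\varphi_t^\circ$, $K_t-K$, $t\gamma_t-g$ and the factors $o(1)$ in (8)–(9) are all $\tilde O(t^{-a})$.

*Proof:* For each $j\ge0$, the variables $\mathbf E[U_t|\mathcal F_{t+1-j}]-\mathbf E[U_t|\mathcal F_{t-j}]$ are martingale differences in $t$. All their $L^i$ norms decay geometrically in $j$. By the inequalities of Burkholder and Minkowski, a sum of $l$ consecutive terms $U_s-\mathbf EU_s$ has $L^i$ norm $O(\sqrt l)$ for every $i$.

By the Borel-Cantelli lemma, such sums are $\tilde O(t^{1/2})$ over $[0,t]$ and $\tilde O(t^{1/8})$ over $[t,t+t^{1/4}]$. On the latter interval $h$ changes by $\tilde O(t^{-5/4})$. Summing over consecutive such intervals proves (16).

For the second claim, (10) and (4) give $|v_t|+|\varphi_t-\varphi_t^\circ|=\tilde O(t^{-a})$. Hence $r_t=t\operatorname{tr}\Gamma+\tilde O(t^{1-a})$, and the increments of $K_t$ are $\tilde O(t^{-1-a})$. These quantities are the only sources of the factors $o(1)$ in Lemma 3.2. ■

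When $\kappa>1/2$, define $S$ and $\mathcal C(K)$ by

$$(G-\tfrac12)S+S(G-\tfrac12)^*=g^2\mathcal V,\qquad\mathcal C(K)=\operatorname{tr}\big(\mathcal QK^{-1}SK^{-*}\big),\tag{17}$$

where $K^{-*}$ is the adjoint of $K^{-1}$. The following is our main result.

*Theorem 4.2:* Assume A1–A3, and let $\mu>0$ and $M\succ0$ be arbitrary. Almost surely on $\mathcal S$, which has probability one if $\mu<2\delta$, we have $\kappa\ge0$ and

$$\alpha:=\lim_{T\to\infty}\frac{\ln R_T}{\ln T}=\max\{1-2\kappa,0\}.$$

Moreover:

1. If $\kappa>1/2$, then $R_T/\ln T\to\mathcal C(K)$, and $\mathcal C(K)>\mathcal C_*$.
2. If $\kappa=1/2$, then $R_T/\ln T\to\infty$.
3. If $m=1$, then $K=k$ is positive and has no atoms on $\mathcal S$, and $\kappa=\kappa_1/k$. Here $\kappa_1>0$ is the least real part of an eigenvalue of $g\mathcal H$.
4. If $m=1$, $C=I$ and $\kappa<1/2$, then $R_T/T^{1-2\kappa}$ has a limit in $(0,\infty)$.

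*Proof:* *The exponent.* By Corollary 3.4, $\Xi_t=\tilde O(t^{-\min(\kappa,1/2)})$. Together with (8), this gives the upper bound. For $\kappa\ge1/2$, the lower bound will follow from claims 1 and 2.

Let $\kappa<1/2$ and take a regular $a>\kappa$. By Proposition 3.6, $T^a|\Xi_T|\to\infty$. Summing (9) over $J=[T,(1+\eta)T]$ gives

$$\max_{t\in J}|\Xi_t-\Xi_T|\lesssim(\eta+o(1))\max_{t\in J}|\Xi_t|+o(T^{-a}).$$

For small $\eta$ and large $T$, the left side is thus $O(\eta|\Xi_T|)$. By (8), the ergodic theorem and $\mathcal Q\succ0$,

$$\sum_{t\in J}|e_t|^2\ge\eta T|\Xi_T|^2\big(c-O(\eta^2)-o(1)\big)$$

with $c>0$ independent of $\eta$. Hence $R_{2T}\gtrsim T^{1-2a}$. Now let $a\downarrow\kappa$.

*An identity for $\kappa\ge1/2$.* Lemma 4.1 applies with $a=1/2$. View $\Xi_t$ as a vector in $\mathcal X$, and put

$$Y_t=t\,\Xi_t\otimes\Xi_t,\qquad Z_T=\sum_{t<T}\Xi_t\otimes\Xi_t,$$

where $\otimes$ is the outer product. The entries of $\Xi_t\otimes\Xi_t$ satisfy the hypotheses of (16). Therefore (8) gives

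$$R_T=\operatorname{tr}\big(\mathcal QK^{-1}Z_TK^{-*}\big)+O(1).\tag{18}$$

By (9), up to an error $\tilde O(t^{-3/2})$, the increment $Y_{t+1}-Y_t$ equals

$$\begin{aligned}&\Xi_t\otimes\Xi_t-(G_t\Xi_t)\otimes\Xi_t-\Xi_t\otimes(G_t\Xi_t)\\&\quad+\frac{g^2}t(\Phi_t^*w_{t+1})\otimes(\Phi_t^*w_{t+1})+t(\nu_t\otimes\Xi_t+\Xi_t\otimes\nu_t).\end{aligned}$$

The last term sums to a martingale. By (16), its total conditional variance is $O(1+\operatorname{tr}Z_T)$, so the martingale strong law shows that it is $o(\operatorname{tr}Z_T)+O(1)$. Averaging the other terms by (16) yields

$$Y_T+(G-\tfrac12)Z_T+Z_T(G-\tfrac12)^*=g^2\mathcal V\ln T+o(\ln T+\operatorname{tr}Z_T).\tag{19}$$

*Claim 1.* Let $P\succ0$ solve $(G-\frac12)^*P+P(G-\frac12)=I$. Taking the trace of (19) against $P$ gives $Z_T=O(\ln T)$ and

$$\operatorname{tr}PY_T+\operatorname{tr}Z_T=g^2\operatorname{tr}(P\mathcal V)\ln T+o(\ln T).$$

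Fix $\lambda>1$. Since $Z$ is increasing, $\operatorname{tr}PY_t\ge\operatorname{tr}PY_T-o(\ln T)$ for $T/\lambda\le t\le T$. Dividing by $t$ and summing gives

$$\operatorname{tr}Z_T\gtrsim(\ln\lambda)\big(\operatorname{tr}PY_T-o(\ln T)\big).$$

As $\lambda$ is arbitrary, $Y_T=o(\ln T)$. Thus $Z_T/\ln T\to S$ by (19), and (18) gives the stated limit.

To compare the constants, put $S_0=g^2G^{-1}\mathcal VG^{-*}$. Then $S-S_0$ solves the Lyapunov equation in (17) with right side $g^2(I-G^{-1})\mathcal V(I-G^{-1})^*$. Also $\mathcal V\succeq\mathcal H\mathcal I^{-1}\mathcal H^*$, by the matrix Cauchy-Schwarz inequality. Therefore

$$\mathcal C(K)\ge\operatorname{tr}\big(\mathcal Q\mathcal H^{-1}\mathcal V\mathcal H^{-*}\big)\ge\mathcal C_*,$$

and the first inequality is strict unless $G=I$. At most one matrix $K$ gives $G=I$, and by Proposition 3.7 it occurs with probability zero.

*Claim 2.* Let $h$ be an eigenvector of $G^*$ whose eigenvalue has real part $1/2$. By (19),

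$$h^*Y_th=g^2h^*\mathcal Vh\ln t+o(\ln t+\operatorname{tr}Z_t).$$

Suppose that $\operatorname{tr}Z_T=O(\ln T)$ along a subsequence. For these $T$ we get $t|\Xi_t|^2\gtrsim\ln t$ throughout $[\sqrt T,T]$. Then $\operatorname{tr}Z_T\gtrsim\ln^2T$, a contradiction. Now use (18).

*Claim 3.* Here $G=g\mathcal H/k$, and all eigenvalues of $\mathcal H$ have positive real part. So $\kappa\ge0$ forces $k>0$. Proposition 3.7 excludes atoms.

*Claim 4.* Now $G$ is symmetric and $\kappa>0$. Put $x_t=t^\kappa\Xi_t$. By (9) and Lemma 4.1, $x_{t+1}=x_t-(G-\kappa)x_t/t+f_t$, where

$$f_t=-(G_t-G)x_t/t+(t+1)^\kappa\nu_t+\tilde O(t^{-1-\kappa}).$$

Apply (16) to $x_t/t$, and use the convergence of $\sum(t+1)^a\nu_t$ for some $a\in(\kappa,1/2)$. It follows that $\sum_{s\ge t}f_s=O(t^{-\eta})$ for some $\eta>0$.

Solving the scalar recursions in an eigenbasis of $G$ gives $x_t=x_\infty+O(t^{-\eta'})$ for some $\eta'>0$. Proposition 3.6 forces $x_\infty\ne0$. By (8) and the ergodic theorem,

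$$\frac{R_T}{T^{1-2\kappa}}\to\frac{\langle x_\infty,\mathcal Qx_\infty\rangle}{k^2(1-2\kappa)}.$$

■

### B. The Limits of Preconditioning

*Corollary 4.3:* Assume A1–A3. The following hold for every $\mu>0$ and $M\succ0$.

1. Almost surely, $\limsup_TR_T/\ln T>\mathcal C_*$.
2. If the noise has unbounded support, then $\mathbf ER_T$ is not $O(T^b)$ for any $b<1$. If also $\mathbf P(\mathcal S)=1$, then $\mathbf P(\alpha>1-\epsilon)>0$ for every $\epsilon>0$, and
$$\mathbf E\sum_{t<T}\min\{|e_t|^2,1\}=T^{1-o(1)}.\tag{20}$$
3. If $C=I$, $\mu<2$ and $\hat\Theta_0=\Theta$, then $\alpha>1-2\mu/(d-m)$ almost surely.
4. If $m=1$, $C=I$, $\mu<2$ and the noise is Gaussian, then $-\ln\mathbf P(\alpha>1-\epsilon)$ is of exact order $\epsilon^{-2}$ as $\epsilon\to0$.

*Proof:* Claim 1 follows from Theorem 4.2 on $\mathcal S$, and is immediate off $\mathcal S$.

For claim 2, suppose first that $\mathbf P(\mathcal S)=1$. By (5) and (7),

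$$|K\Theta|\ge\gamma_1|\varphi_1||e_1+w_2|.\tag{21}$$

Since $\varphi_1\ne0$ almost surely, $|K|$ has unbounded support. By (7), the singular values of $K$ have a deterministic positive lower bound, so $|\det K|$ also has unbounded support. Now

$$\kappa^{m(d-m)}\le|\det G|=|\det(g\mathcal H)|\,|\det K|^{-(d-m)}.$$

Hence $\mathbf P(\alpha>1-\epsilon)>0$. Since $e_t=\tilde O(1)$, truncating the loss does not change its exponent, and Fatou's lemma gives (20).

In general, suppose that $\mathbf ER_T=O(T^b)$ with $b<1$. The Borel-Cantelli lemma along powers of two gives $\mathbf P(\mathcal S)=1$, and then (20) is contradicted.

For claim 3, $GX=gK^{-1}X\Gamma$. By (5), $|\det K|>1$, so $K$ has an eigenvalue of modulus above one. The least positive eigenvalue of $\Gamma$ is at most $\operatorname{tr}\Gamma/(d-m)$. Thus $\kappa<\mu/(d-m)$.

For claim 4, the event in question is $\{k>2\kappa_1/\epsilon\}$, and (21) gives the lower bound on its probability. For the upper bound, put $L_t=|\hat\Theta_t-\Theta|^2$ and $h_t=\gamma_t|\varphi_t|^2\le\mu$. Then

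$$L_{t+1}-L_t=-\gamma_t(2-h_t)e_t^2-2\gamma_t(1-h_t)e_tw_{t+1}+\gamma_th_tw_{t+1}^2.$$

For $w\sim N(0,\sigma^2)$ and $0\le4b\sigma^2\le1$, we have $\mathbf Ee^{aw+bw^2}\le e^{(a^2+2b)\sigma^2}$. Since $\gamma_t\le\mu/r_{-1}$, it follows that

$$\exp\Big(\lambda L_t-2\lambda\sigma^2\sum_{s<t}\gamma_sh_s\Big)$$

is a supermartingale for a small deterministic $\lambda>0$. As $\sum\gamma_sh_s\le\mu^2/r_{-1}$, Fatou's lemma gives $\mathbf E\exp(\lambda(k-1)^2|\Theta|^2)<\infty$. Markov's inequality completes the proof. ■

The truncation in (20) shows that the nearly linear expected regret comes from slow learning. It does not rely on the rare large inputs caused by an almost singular gain estimate.

*Example 4.4:* Take Example 2.1 with $m=1$, $\mu=1$ and noise variance $\sigma^2$. Since $\Gamma$ has rank one, $G=1/k$ for every $M$, and (17) gives $\mathcal C(k)=\sigma^2/(k(2-k))$. This is the law stated in Section I. By (6),

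$$|\Theta|^2\,\mathbf E(k-1)^2\le|\hat\Theta_0-\Theta|^2+\sigma^2/r_{-1}.$$

If the right side is below $|\Theta|^2$, then $\mathbf P(k<2)>0$. For unbounded noise, $\mathbf P(k>2)>0$ as well. Logarithmic and polynomial regret then both have positive probability.

*Example 4.5:* Take Example 2.1 with $m\ge2$ and $\mu=1$, and start the controller at the true parameter. Its regret exponent exceeds $1-2/m$ almost surely. This remains true if $M$ is computed from the true Fisher information.

## V. Discussion

The Cramér-Rao bound identifies the matrix by which a gradient should be scaled. In closed loop, the controller (3) also scales it by $K^{-1}$, a random factor that a fixed preconditioner cannot anticipate. This factor leaves the limiting feedback unchanged, so an average cost analysis does not detect it, yet it sets the exponent of the regret. It arises because the input gain is estimated along with the other coefficients. Our results do not apply to schemes that hold a known gain fixed, or to least squares, whose preconditioner changes with the data.

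Two questions remain open. For $m>1$ we have proved $\kappa\ge0$ but have not excluded $\kappa=0$, in which case the regret would be both $o(T)$ and $T^{1-o(1)}$. Without A3, the limiting controller can contain a random common polynomial factor, and its effect on the exponent is unknown.
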